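# Global Convergence Properties of Randomized Methods for Rank Reduction in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The passage from a given feasible solution of a semidefinite program to a solution of low rank is investigated, with no assumption on nondegeneracy or conditioning. Let $N$ be the order of the matrices and $m$ the number of equations. Cost is counted in rounds of exact matrix computations, namely linear equations and spectral decompositions. A randomized iteration is shown to reach, with high probability in $O(\log^3N\log(N/\theta))$ rounds, an extreme point of a problem perturbed by a relative amount $\theta$. The rank $r$ of this point satisfies the Barvinok–Pataki bound $r(r+1)/2\le m$. The perturbation can be removed if rank $3\sqrt{2m}+2$ is allowed. In that case a phase of quadratic convergence to an exactly feasible solution begins, with high probability, after $O(\log^4N)$ rounds. Neither bound depends on the data or on the initial solution.

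## 1. Introduction

Interior point methods usually deliver a point in the relative interior of a face, while one often wants an extreme point. In 1990, Tsuchiya and Tanabe [17] found that interior point directions can also serve the second purpose. They proved that the reversed Newton direction for the center of a polyhedron gives an iteration which converges quadratically to a nearby vertex. The iteration makes no use of the objective function, and the vertex may be degenerate. Their theorem is local, and its neighborhood depends on the data.

This raises a global question. Starting anywhere, how many iterations does an objective-free method need to get to an extreme point, and can its phase of quadratic convergence be reached in a time independent of the data? The question is of particular interest in Semidefinite Programming. Barvinok [1] and Pataki [14] showed that a feasible problem with $m$ equations has a feasible solution whose rank $r$ satisfies $r(r+1)/2\le m$.

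The standard construction of such a solution (e.g., see [10]) is the matrix version of purification in Linear Programming [12]. It moves along a line to the boundary, restricts the problem to the face found there, and repeats. Each step guarantees only one unit of rank, so the number of consecutive steps can be of order $N$. One may instead optimize an auxiliary objective function, for which the standard bound is $O(\sqrt N)$ iterations per digit [13]. Random sampling [15] is much faster, but it needs rank of order $\theta^{-2}\log m$ for relative error $\theta$.

In this paper we show the following properties. A feasible solution $X_0$ is assumed to be given, and "round" is defined in §2. The bounds on the number of rounds hold with probability at least $1-1/N$.

(1) For any $\theta\in(0,1)$, $O(\log^3N\log(N/\theta))$ rounds produce a feasible solution $Z+E$ with $0\preceq E\preceq\theta X_0$, where $Z$ is an extreme point of the problem obtained by moving $E$ to the right-hand side. In particular, $Z$ satisfies the Barvinok–Pataki bound. If the feasible region is bounded, the expectation of $Z+E$ is $X_0$.

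(2) After $O(\log^4N)$ rounds, Newton's method converges quadratically to an exactly feasible solution of rank at most $3\sqrt{2m}+2$. Thus relative distance $\varepsilon$ from that solution is attained in $O(\log^4N+\log\log(1/\varepsilon))$ rounds, however degenerate the problem is.

(3) The objective value can be kept from increasing: in (1) if it is bounded below, and in (2) with $m+1$ in place of $m$. A complementary pair of optimal solutions is converted into an optimal pair of extreme points of a perturbed problem.

We know of no earlier bound polylogarithmic in $N$ for either (1) or (2) in Semidefinite Programming.

Several ingredients come from earlier work. Random steps in Dikin-type ellipsoids are used for sampling [7], where a rejection rule keeps the walk from drifting to the boundary; here that drift is what we want. Freezing nearly active constraints along a random walk is an idea of Lovett and Meka [11]. Our weights are a matrix version of optimal designs [8] and are related to the weights of Lee and Sidford [9]. We compute them by a matrix version of the iteration of Cohen, Cousins, Lee and Yang [5]. The low rank factorization in (2) is that of Burer and Monteiro [3], whose analyses use a regularity assumption on the constraints or a random perturbation of the problem [2, 4]. The main new points are a strict concavity inequality for a volume function (Lemma 4.3) and the construction of a well-conditioned low rank factor for arbitrary constraints (Lemma 6.1).

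## 2. Problem

We consider the following pair of problems in real symmetric matrices of order $N\ge2$:

$$\langle\mathrm P\rangle\qquad\text{minimize } C\bullet X,\ \text{ subject to } A_j\bullet X=b_j\ \ (j=1,\dots,m),\quad X\succeq0,$$

$$\langle\mathrm D\rangle\qquad\text{maximize } b^ty,\ \text{ subject to } S=C-\sum_jy_jA_j\succeq0 .$$

Here $A\bullet B=\operatorname{tr}(A^tB)$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm.

In either problem the feasible matrices form a set
$$\{Z\in Z_0+L: Z\succeq0\},\tag{2.1}$$
where $Z_0$ is one feasible matrix and $L$ is a linear space. We assume only that $Z_0$ is known. It may be singular, and (2.1) may be unbounded.

For $Z\succeq0$ we put
$$L(Z)=\{H\in L:\operatorname{Range}H\subseteq\operatorname{Range}Z\}.$$
A matrix $H\in L$ belongs to $L(Z)$ exactly when $Z\pm tH\succeq0$ for small $t>0$. Hence $Z$ is an extreme point of $\{Z'\in Z+L:Z'\succeq0\}$ if and only if $L(Z)=\{0\}$. Counting dimensions, we see that its rank $r$ then satisfies
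$$r(r+1)/2\le\operatorname{codim}L.\tag{2.2}$$
For $\langle\mathrm P\rangle$ the right-hand side is at most $m$.

**Definition 2.1.** Let $0<\theta<1$. A pair $(Z,E)$ is a *$\theta$-purification* of $Z_0$ if
$$Z+E\in Z_0+L,\quad Z\succeq0,\quad \operatorname{Range}Z\subseteq\operatorname{Range}Z_0,\quad 0\preceq E\preceq\theta Z_0,\quad L(Z)=\{0\}.$$

We may restrict everything to the range of $Z_0$ and replace $L$ by $Z_0^{-1/2}L(Z_0)Z_0^{-1/2}$. In these *normalized coordinates* we have $Z_0=I$. Neither the order of the matrices nor the codimension of $L$ increases.

A *round* consists of a bounded number of stages. In each stage we perform polynomially many mutually independent operations on matrices of size polynomial in $N+m$. The operations allowed are sums, products, solution of linear equations, spectral decomposition (and hence functions of a symmetric matrix), and generation of random signs and Gaussian numbers. All are performed in exact real arithmetic, and bit lengths are not discussed. One step of the standard purification is one round, and so is one iteration of a standard interior point method.

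## 3. Search Direction of the Method

The direction of [17] vanishes at the center of the feasible region, so it cannot by itself give a bound valid for every initial point. We replace it by a random direction with mean zero. The motion towards the boundary is then an effect of second order.

Let $M$ be a space of symmetric matrices of dimension $d\ge1$. We call $W\succeq0$ a *weight* if $\operatorname{tr}W=1$ and $\operatorname{tr}(WG^2)>0$ for all nonzero $G\in M$. A *$W$-basis* is a basis $G_1,\dots,G_d$ of $M$ such that $\operatorname{tr}(WG_jG_k)=\delta_{jk}/d$. The matrix
$$V(W)=\sum_jG_j^2$$
does not depend on the choice of the $W$-basis, and
$$\operatorname{tr}(WV(W))=1.\tag{3.1}$$

The method works in the normalized coordinates and starts from $(Z,E)=(I,0)$. One iteration is as follows. In Steps 1–3 all matrices are regarded as operators on the range of $Z$.

**Step 1.** Put $M=Z^{-1/2}L(Z)Z^{-1/2}$. If $M=\{0\}$, stop.

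**Step 2.** Put $p=\lceil\log_2N\rceil$ and $K_0=0$. For $k=1,\dots,p$ compute
$$W_k=\frac{\exp K_{k-1}}{\operatorname{tr}\exp K_{k-1}},\qquad K_k=K_{k-1}+\log(I+V(W_k)).$$
Let $G_1,\dots,G_d$ be a $\overline W$-basis, where $\overline W=(W_1+\dots+W_p)/p$.

**Step 3.** With independent uniform signs $\xi_j=\pm1$, put
$$D=\sum_j\xi_jG_j,\qquad \widetilde Z=Z^{1/2}\Bigl(I+\frac{D}{2\|D\|}\Bigr)Z^{1/2}.\tag{3.2}$$

**Step 4.** Obtain $Z^+$ from $\widetilde Z$ by replacing all eigenvalues at most $\theta$ by zero, and put $E^+=E+\widetilde Z-Z^+$.

**Remark 3.1.** At the beginning of each iteration the nonzero eigenvalues of $Z$ exceed $\theta$. The matrix $\widetilde Z$ has the same range as $Z$, and $\widetilde Z\succeq(\theta/2)I$ on this range. The parts moved to $E$ in different iterations have mutually orthogonal ranges, so that $0\preceq E\preceq\theta I$. We also have $Z+E\in I+L$ throughout. Therefore the output is a $\theta$-purification whenever the method stops.

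## 4. Basic Lemmas

In this section we introduce the potential function and estimate its change in one iteration. For a basis $G=(G_1,\dots,G_d)$ of $M$, let $\Delta(G)=\log\det(G_j\bullet G_k)$. For a positive definite $Z$ we define
$$\Phi(Z,M)=\max\Bigl\{\Delta(G):\ \sum_jG_jZ^{-1}G_j\preceq Z\Bigr\}.\tag{4.1}$$
The maximum is attained by compactness. A basis satisfying the constraint in (4.1) is called *admissible* for $Z$. If $Z$ is singular and $M=L(Z)$, we read (4.1) on the range of $Z$. We put $\Phi(Z,\{0\})=0$.

In the first three lemmas $M\neq\{0\}$ is fixed, and the order of the matrices is at most $N$.

**Lemma 4.1.** There is a weight $W_*$ with the following properties.

(i) Every basis $F$ of $M$ satisfies
$$\Delta(F)\le\Phi(I,M)+d\log\operatorname{tr}\Bigl(W_*\sum_jF_j^2\Bigr).$$

(ii) Every weight $W$ satisfies $\operatorname{tr}(W_*V(W))\ge1$.

**Proof:** Let $B_1,\dots,B_d$ be a basis of $M$ orthonormal for $\bullet$, and put $q(W)=\log\det(\operatorname{tr}(WB_jB_k))$. For any basis $F$,
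$$\log\det(\operatorname{tr}(WF_jF_k))=q(W)+\Delta(F).\tag{4.2}$$
In particular, a $W$-basis has $\Delta=-d\log d-q(W)$.

Let $W_*$ maximize $e^{q(W)}$ on the compact set $\{W\succeq0:\operatorname{tr}W=1\}$. The maximum is positive, so $W_*$ is a weight. Let $G$ be a $W_*$-basis. For a unit vector $v$, the derivative of $q$ at $W_*$ in the direction $vv^t-W_*$ is $d(v^tV(W_*)v-1)$, and it is nonpositive. Thus $V(W_*)\preceq I$, i.e., $G$ is admissible for $I$.

By (4.2) and the inequality of arithmetic and geometric means,
$$\Delta(F)-\Delta(G)=\log\det\bigl(d\operatorname{tr}(W_*F_jF_k)\bigr)\le d\log\operatorname{tr}\Bigl(W_*\sum_jF_j^2\Bigr).$$
The right-hand side is nonpositive when $F$ is admissible. Hence $\Delta(G)=\Phi(I,M)$, and (i) follows. Since $q(W)\le q(W_*)$, a $W$-basis $F$ has $\Delta(F)\ge\Phi(I,M)$. Applying (i) to it gives (ii). ∎

The weight $W_*$ is used only in the analysis. Property (ii) allows the method to work with the rough substitute $\overline W$.

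**Lemma 4.2.** The weight computed in Step 2 satisfies $V(\overline W)\preceq4I$.

**Proof:** Put $T_k=I+V(W_k)$. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ and (3.1) give
$$\operatorname{tr}e^{K_k}\le\operatorname{tr}(e^{K_{k-1}}T_k)=2\operatorname{tr}e^{K_{k-1}}.$$
Hence $\operatorname{tr}e^{K_p}\le N2^p\le4^p$, so that $K_p/p\preceq(\log4)I$. Let $B=p^{-1}\sum_kT_k^{-1}$. For a unit vector $v$, Jensen's inequality applied to the spectral decompositions of the $T_k$ yields $v^tBv\ge\exp(-v^tK_pv/p)\ge1/4$. Thus $B^{-1}\preceq4I$.

Next, let $e_a$ denote the coordinate vectors. Expanding $G$ in a $W$-basis, we find
$$v^tV(W)v=\frac1d\sum_a\max_{G\in M}\bigl\{2e_a^tGv-\operatorname{tr}(WG^2)\bigr\}.$$
This expression is jointly convex in $(v,W)$. The vectors $v_k=T_k^{-1}B^{-1}v$ have average $v$, and so
$$v^tV(\overline W)v\le\frac1p\sum_kv_k^tV(W_k)v_k\le\frac1p\sum_kv_k^tT_kv_k=v^tB^{-1}v\le4\|v\|^2.\qquad∎$$

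The next lemma is the key to the analysis. It shows that a step of bounded spectral norm can lower $\Phi$ by an amount proportional to the dimension $d$.

**Lemma 4.3.** For every symmetric $H$ with $\|H\|<1$,
$$\Phi(I+H,M)+\Phi(I-H,M)\le2\Phi(I,M)-d\operatorname{tr}(W_*H^2).\tag{4.3}$$

**Proof:** Let $G^+$ and $G^-$ attain (4.1) for $I+H$ and $I-H$, respectively. Recombining a basis by an orthogonal $d\times d$ matrix changes neither $\Delta$ nor admissibility. By the singular value decomposition of the transition matrix, we may therefore assume that each $G_j^-$ is a positive multiple of $G_j^+$. We write
$$G_j^\pm=(1\pm\kappa_j)G_j,\qquad|\kappa_j|<1.$$

Fix a vector $v$ and a number $\alpha$, and put $u_\pm=v\mp\alpha Hv$. We use the inequality $a^tS^{-1}a\ge2a^tz-z^tSz$ with $S=I\pm H$, $a=G_j^\pm u_\pm$ and $z=G_jv$. Together with the admissibility of $G^\pm$, it gives
$$\sum_j\Bigl\{2(1\pm\kappa_j)(G_ju_\pm)^tG_jv-(G_jv)^t(I\pm H)G_jv\Bigr\}\le u_\pm^t(I\pm H)u_\pm .$$
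Averaging over the two signs, we obtain
$$\sum_j\Bigl\{\|G_jv\|^2-2\alpha\kappa_j(G_jHv)^tG_jv\Bigr\}\le\|v\|^2-(2\alpha-\alpha^2)\|Hv\|^2.\tag{4.4}$$

The choice $\alpha=0$ shows that $\sum_jG_j^2\preceq I$. Consequently,
$$\sum_j\kappa_j(G_jHv)^tG_jv\le\sum_j\Bigl(\kappa_j^2\|G_jv\|^2+\frac14\|G_jHv\|^2\Bigr)\le\sum_j\kappa_j^2\|G_jv\|^2+\frac14\|Hv\|^2 .$$
Substituting this into (4.4) with $\alpha=1/2$, we have
$$\sum_j(1-\kappa_j^2)G_j^2\preceq I-\tfrac12H^2.\tag{4.5}$$

The basis $F_j=(1-\kappa_j^2)^{1/2}G_j$ satisfies $2\Delta(F)=\Delta(G^+)+\Delta(G^-)$. By Lemma 4.1(i) and (4.5),
$$\Delta(F)\le\Phi(I,M)+d\log\bigl(1-\tfrac12\operatorname{tr}(W_*H^2)\bigr)\le\Phi(I,M)-\tfrac d2\operatorname{tr}(W_*H^2),$$
which is (4.3). ∎

We now apply these lemmas to Steps 3 and 4. In the following $\ell=\log(32N)$ and $d=\dim L(Z)$, where $1\le d\le N^2$.

**Lemma 4.4.** Given $Z$, the matrix $\widetilde Z$ in (3.2) satisfies
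$$\mathbb E\,\Phi(\widetilde Z,L(Z))\le\Phi(Z,L(Z))-\frac d{128\ell}.$$

**Proof:** Put $H=D/(2\|D\|)$. The congruence by $Z^{-1/2}$ preserves admissibility and changes $\Delta$ by an additive constant. Thus
$$\Phi(\widetilde Z,L(Z))-\Phi(Z,L(Z))=\Phi(I+H,M)-\Phi(I,M).$$
Since $H$ and $-H$ have the same distribution, Lemma 4.3 reduces the claim to
$$\mathbb E\operatorname{tr}(W_*H^2)\ge\frac1{64\ell}.\tag{4.6}$$

Let $x=\operatorname{tr}(W_*D^2)$ and $y=\|D\|^2>0$. Then $0\le x\le y$, and $\mathbb Ex=\operatorname{tr}(W_*V(\overline W))\ge1$ by Lemma 4.1(ii). We use the following bound [16, Theorem 4.1]: if symmetric matrices of order at most $N$ satisfy $\sum_jG_j^2\preceq\nu I$, then
$$\Pr\Bigl\{\Bigl\|\sum_j\xi_jG_j\Bigr\|\ge t\Bigr\}\le2Ne^{-t^2/(2\nu)}.$$
By Lemma 4.2 we may take $\nu=4$. Integration gives $\mathbb E(y-8\ell)_+\le16Ne^{-\ell}=1/2$. From $0\le x\le y$ we have
$$\frac xy\ge\frac{x-(y-8\ell)_+}{8\ell}.$$
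Hence $\mathbb E(x/y)\ge1/(16\ell)$. As $\operatorname{tr}(W_*H^2)=x/(4y)$, this proves (4.6). ∎

**Lemma 4.5.** In each iteration,
$$-d\log(N^2/\theta^2)\le\Phi(Z,L(Z))\le2d\log\operatorname{tr}Z,\tag{4.7}$$
and, with $d^+=\dim L(Z^+)$,
$$\Phi(Z^+,L(Z^+))\le\Phi(\widetilde Z,L(Z))+(d-d^+)\log(4eN^2/\theta^2).\tag{4.8}$$

**Proof:** We work on the range of $Z$, where $Z\succeq\theta I$. An orthonormal basis of $L(Z)$ multiplied by $\theta/\sqrt d$ is admissible, and this gives the lower bound in (4.7). Every member of an admissible basis satisfies
$$\|G_j\|_F^2\le\|Z\|\operatorname{tr}(G_jZ^{-1}G_j)\le(\operatorname{tr}Z)^2.$$
Hadamard's inequality then gives the upper bound.

To prove (4.8), take a basis attaining $\Phi(Z^+,L(Z^+))$ and multiply it by $\sqrt{d^+/d}$. Append an orthonormal basis of the orthogonal complement of $L(Z^+)$ in $L(Z)$, multiplied by $\theta/(2\sqrt d)$.

The matrices $\widetilde Z$ and $Z^+$ agree on the range of $Z^+$. Hence the first group contributes at most $(d^+/d)Z^+\preceq(d^+/d)\widetilde Z$ to $\sum_jG_j\widetilde Z^{-1}G_j$. Since $\widetilde Z\succeq(\theta/2)I$, each appended member contributes at most $(\theta/(2d))I\preceq\widetilde Z/d$. The combined basis is therefore admissible for $\widetilde Z$, and
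$$\Phi(\widetilde Z,L(Z))\ge\Phi(Z^+,L(Z^+))-d^+\log\frac d{d^+}-(d-d^+)\log\frac{4d}{\theta^2}.$$
Now (4.8) follows from $d^+\log(d/d^+)\le d-d^+$, where the left-hand side is read as $0$ if $d^+=0$. ∎

## 5. Properties of the Iteration by the Random Direction

**Theorem 5.1.** Let $Z_0$ be any point of the set (2.1), and let $\theta,\delta\in(0,1)$. The method of §3 stops almost surely, and its output $(Z,E)$ is a $\theta$-purification of $Z_0$. With probability at least $1-\delta$, the number of steps (3.2) is at most
$$\Bigl\lceil768\,\log(32N)\,\log\frac{4N}{\theta\delta}\,\log\frac{6N^2}{\delta}\Bigr\rceil.\tag{5.1}$$
In particular, $O(\log^3N\log(N/\theta))$ rounds suffice with probability at least $1-1/N$. If (2.1) is bounded, then $\mathbb E(Z+E)=Z_0$.

**Proof:** We use the normalized coordinates. Let $(Z^{(i)},E^{(i)})$ be the iterates, kept constant after the method stops. Put
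$$d_i=\dim L(Z^{(i)}),\qquad\lambda=2\log\frac{4N}{\theta\delta},\qquad\Psi_i=\Phi(Z^{(i)},L(Z^{(i)}))+2\lambda d_i .$$
Since $\lambda\ge\log(4eN^2/\theta^2)$, Lemmas 4.4 and 4.5 give
$$\Psi_i\ge\lambda d_i,\qquad\mathbb E[\Psi_{i+1}\mid\text{the first } i\text{ steps}]\le\Psi_i-\frac{d_i}{128\ell}.\tag{5.2}$$

The displacement in (3.2) has mean zero, and Step 4 does not change $Z+E$. Thus $Z^{(i)}+E^{(i)}$ is a martingale. Its trace is nonnegative and initially at most $N$. Let $\Omega_i$ be the event that $\operatorname{tr}Z^{(k)}\le2N/\delta$ for all $k\le i$. The maximal inequality for nonnegative martingales gives $\Pr(\Omega_i)\ge1-\delta/2$.

On $\Omega_i$ we have $\Psi_i\le3\lambda d_i$ by (4.7). Since $\Omega_{i+1}\subseteq\Omega_i$ and $\Psi_{i+1}\ge0$, it follows from (5.2) that
$$\mathbb E[\Psi_{i+1}1_{\Omega_{i+1}}]\le\Bigl(1-\frac1{384\lambda\ell}\Bigr)\mathbb E[\Psi_i1_{\Omega_i}].$$
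We have $\Psi_0\le3\lambda N^2$, and $\Psi_i\ge\lambda$ whenever $d_i\ge1$. Therefore
$$\Pr\{d_i\ge1\}\le\frac\delta2+3N^2\exp\Bigl(-\frac i{384\lambda\ell}\Bigr).$$
The right-hand side is at most $\delta$ when $i$ is the number (5.1).

The method does not depend on $\delta$, so it stops almost surely. Its output is correct by Remark 3.1. Each iteration takes $O(\log N)$ rounds. The last assertion follows from the martingale property and bounded convergence. ∎

If $Z_0$ and $L$ have a common block diagonal form, then $Z$ and $E$ have it as well. For blocks of order one, the output is a vertex of a polyhedron in which each constraint has been shifted by at most $\theta$ times its initial slack.

## 6. Quadratic Convergence to a Feasible Solution of Low Rank

In this section we remove the perturbation $E$. A natural attempt is to write $Z=RR^t$ and to apply Newton's method to the equations $A_j\bullet RR^t=b_j$. Under degeneracy, however, their Jacobian matrix can be singular or arbitrarily ill-conditioned. We avoid this difficulty by setting aside, before the purification, a low rank part of $X_0$ at which the Jacobian matrix is well-conditioned. This part later absorbs $E$.

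The following lemma provides such a part. Behind it is the classical fact that the members of a space of matrices map the kernel of a member of maximal rank into its range (cf. [6]). Lemma A.1 in the Appendix serves as a quantitative substitute for that fact. We put
$$\sigma=\frac1{12N^3}.$$

**Lemma 6.1.** Let $\mathcal A$ be a space of symmetric matrices of order at most $N$, of dimension $m\ge1$. There is a real matrix $R$ with at most $2\sqrt{2m}+2$ columns such that
$$RR^t\preceq\tfrac12I,\qquad\|AR\|_F\ge\sigma\|A\|_F\quad\text{for all }A\in\mathcal A.\tag{6.1}$$
A randomized trial of $O(1)$ rounds finds such a matrix with probability at least $1/4$, and its success can be checked.

**Proof:** Let $A_1,\dots,A_m$ be an orthonormal basis of $\mathcal A$. Put
$$s=\lceil\sqrt{m/2}\,\rceil\le N,\qquad\rho=\lfloor m/s\rfloor,\qquad\mu=\frac1{8m^2}.$$
Let $Y$ be a matrix with $s$ columns and independent standard complex Gaussian entries. With $*$ denoting the conjugate transpose, we define
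$$Q_{jk}=\mu\delta_{jk}+\operatorname{tr}(Y^*A_jA_kY),\qquad B_k=\sum_j(Q^{-1/2})_{jk}A_j,\tag{6.2}$$
$$T=\sum_kB_kB_k^*,\qquad\Gamma=\sum_kB_kYY^*B_k^*.\tag{6.3}$$

The Gram matrix of $B_1Y,\dots,B_mY$ is $I-\mu Q^{-1}\preceq I$. Hence $\operatorname{tr}\Gamma\le m$. For the same reason, $\sum_k|u^*B_ky|^2\le1$ for every unit vector $u$ and every column $y$ of $Y$. Summing over the columns gives $\Gamma\preceq sI$. Thus
$$\tau=\operatorname{tr}\bigl(T(sI-\Gamma)\bigr)$$
is nonnegative, and $\mathbb E\tau\le m$ by Lemma A.1. By Markov's inequality, with probability at least $1/4$ we have both
$$\tau\le2m\quad\text{and}\quad\|Y\|_F^2\le4N^2.\tag{6.4}$$
We call the trial successful in this case, and assume (6.4) from now on.

Let $A\in\mathcal A$, and write $A=\sum_kc_kB_k$. By (6.2), $\|c\|^2=\mu\|A\|_F^2+\|AY\|_F^2$. The Cauchy–Schwarz inequality gives $A^2\preceq\|c\|^2T$. Since $A^2$ is real and symmetric,
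$$\operatorname{tr}\bigl(A^2(sI-\operatorname{Re}\Gamma)\bigr)=\operatorname{tr}\bigl(A^2(sI-\Gamma)\bigr)\le2m\bigl(\mu\|A\|_F^2+\|AY\|_F^2\bigr).\tag{6.5}$$

We have $0\preceq\operatorname{Re}\Gamma\preceq sI$ and $\operatorname{tr}\operatorname{Re}\Gamma\le m$. Let the columns of $U$ be orthonormal eigenvectors of $\operatorname{Re}\Gamma$ for its $\rho$ largest eigenvalues, or for all of them if the order is at most $\rho$. Because $s(\rho+1)\ge m+1$, each remaining eigenvalue is at most
$$\frac m{\rho+1}\le s-\frac1{\rho+1}\le s-\frac1{2m}.$$
Thus $I-UU^t\preceq2m(sI-\operatorname{Re}\Gamma)$. From (6.5) and the choice of $\mu$ we obtain
$$\|A\|_F^2-\|AU\|_F^2\le\tfrac12\|A\|_F^2+4m^2\|AY\|_F^2.\tag{6.6}$$

Now put
$$R=\frac1{4N}\bigl(\operatorname{Re}Y,\ \operatorname{Im}Y,\ U\bigr).$$
This matrix has at most $2s+\rho\le2\sqrt{2m}+2$ columns. By (6.4), $\|R\|^2\le(4N^2+1)/(16N^2)\le1/2$. By (6.6) and $m\le N^2$,
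$$\|A\|_F\le\sqrt8\,m\cdot4N\|AR\|_F\le12N^3\|AR\|_F .\qquad∎$$

**Theorem 6.2.** Let $X_0$ be any feasible solution of $\langle\mathrm P\rangle$. There is a randomized method with two phases which has the following properties. The first phase ends almost surely, and it takes $O(\log^4N)$ rounds with probability at least $1-1/N$. The second phase generates positive semidefinite matrices $X^{(0)},X^{(1)},\dots$, one per round, which converge to a feasible solution $\widehat X$ of $\langle\mathrm P\rangle$ and satisfy
$$-4^{-2^i}X_0\preceq X^{(i)}-\widehat X\preceq4^{-2^i}X_0.\tag{6.7}$$
All the $X^{(i)}$ and $\widehat X$ have rank at most $3\sqrt{2m}+2$.

**Proof:** We pass to the normalized coordinates, where $X_0=I$. We replace the constraint matrices by an orthonormal basis $A_1,\dots,A_m$ of their span $\mathcal A$, which does not increase $m$. If $\mathcal A=\{0\}$, the zero matrix is feasible and there is nothing to prove.

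In the first phase we repeat the trial of Lemma 6.1 until we obtain a matrix $R_0$ satisfying (6.1). Then $I-R_0R_0^t$ is positive definite. We compute a $\theta$-purification $(Z,E)$ of it, with $L=\mathcal A^\perp$ and $\theta=\sigma^2/(4N)$. With probability at least $1-1/(2N)$, $O(\log N)$ trials suffice. Since $\log(1/\theta)=O(\log N)$, Theorem 5.1 with $\delta=1/(2N)$ gives the stated number of rounds. By (2.2), the rank of $Z$ is at most $\sqrt{2m}$.

In the second phase $Z$ is fixed. Define the residual $e(R)\in\mathbb R^m$ and the linear map $J_R$ by
$$e(R)_j=A_j\bullet(I-Z-RR^t),\qquad(J_RP)_j=2(A_jR)\bullet P.$$
Let $P_i$ be the solution of $J_{R_i}P=e(R_i)$ with the least Frobenius norm, and put
$$R_{i+1}=R_i+P_i,\qquad X^{(i)}=Z+R_iR_i^t.$$

The adjoint of $J_R$ sends $y$ to $2(\sum_jy_jA_j)R$. By (6.1), its least singular value is at least $\sigma$ whenever $\|R-R_0\|\le\sigma/2$. As long as $R_i$ lies in this ball, $P_i$ is well defined and $e(R_{i+1})_j=-A_j\bullet P_iP_i^t$. Hence
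$$\|P_i\|_F\le\frac{\|e(R_i)\|}\sigma,\qquad\|e(R_{i+1})\|\le\|P_i\|_F^2\le\frac{\|e(R_i)\|^2}{\sigma^2}.\tag{6.8}$$

Initially $e(R_0)_j=A_j\bullet E$ and $0\preceq E\preceq\theta I$, so that $\|e(R_0)\|\le\|E\|_F\le\sigma^2/4$. By induction, (6.8) gives
$$\|e(R_i)\|\le\sigma^24^{-2^i},\qquad\|P_i\|_F\le\sigma4^{-2^i}.$$
The iterates never leave the ball, because $\sum_i4^{-2^i}<1/2$.

Thus $R_i$ converges to a matrix $\widehat R$ with $e(\widehat R)=0$ and $\|R_i-\widehat R\|_F\le2\sigma4^{-2^i}$. The matrix $\widehat X=Z+\widehat R\widehat R^t$ is feasible. Since $\|R_i\|$ and $\|\widehat R\|$ are at most $1$, we have $\|X^{(i)}-\widehat X\|\le4\sigma4^{-2^i}$, which implies (6.7). The rank bound is the sum of the bounds for $Z$ and $R_i$. ∎

**Remark 6.3.** The limit is itself a well-conditioned point. In the normalized coordinates,
$$\|A\widehat X^{1/2}\|_F\ge\|A\widehat R\|_F\ge\tfrac\sigma2\|A\|_F\qquad(A\in\mathcal A).$$
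For points with this property the factor $3$ cannot be lowered to $1$. To see this, let $N=2n$ and $X_0=I$, and let the equations express $X=X'\otimes I_2$ with $X'$ symmetric. Then $2m=3n^2+n$. If a feasible $X$ is singular, take $u\ne0$ with $X'u=0$. The matrix $A=uu^t\otimes\operatorname{diag}[1,-1]$ belongs to $\mathcal A$ and satisfies $AX=0$. Hence every well-conditioned feasible point has rank $N=(2/\sqrt3-o(1))\sqrt{2m}$.

## 7. Application to Optimal Solutions

The objective function has played no part so far. In Theorem 6.2 it can be preserved by adding the equation $C\bullet X=C\bullet X_0$. In particular, an optimal $X_0$ leads to an optimal $\widehat X$ of rank at most $3\sqrt{2m+2}+2$. For Theorem 5.1 the additional equation need not appear in the rank bound.

**Theorem 7.1.** Suppose that the objective function of $\langle\mathrm P\rangle$ is bounded below on the feasible region, and let $X_0$ be feasible. With probability at least $1-1/N$, $O(\log^3N\log(N/\theta))$ rounds give a $\theta$-purification $(Z,E)$ of $X_0$ with $C\bullet(Z+E)\le C\bullet X_0$.

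**Proof:** Apply Theorem 5.1 with $\{H\in L:C\bullet H=0\}$ in place of $L$. For its output, $L(Z)$ contains no nonzero matrix orthogonal to $C$. Thus either $L(Z)=\{0\}$, and we are done, or $L(Z)$ is spanned by one matrix $H$ with $C\bullet H<0$.

In the second case let $t$ be the largest number with $Z+tH\succeq0$. It is finite because the objective function is bounded below, and it is found in one round. We have $L(Z+tH)\subseteq L(Z)$, and $H\notin L(Z+tH)$ by the maximality of $t$. Hence $(Z+tH,E)$ has the required properties. ∎

The next theorem is a semidefinite counterpart, up to a perturbation, of the recovery of an optimal basis from a pair of optimal solutions [12].

**Theorem 7.2.** Let $X_0$ and $S_0$ be feasible matrices of $\langle\mathrm P\rangle$ and $\langle\mathrm D\rangle$ with $X_0\bullet S_0=0$. With probability at least $1-1/N$, $O(\log^3N\log(N/\theta))$ rounds give matrices $X,S,E,F$ such that $0\preceq E\preceq\theta X_0$, $0\preceq F\preceq\theta S_0$, and $X$ and $S$ are optimal extreme points for the pair of problems with the data
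$$A_j,\qquad b_j-A_j\bullet E,\qquad C-F.$$

**Proof:** Let $(X,E)$ and $(S,F)$ be $\theta$-purifications of $X_0$ and $S_0$, computed by Theorem 5.1 with $\delta=1/(2N)$. By Definition 2.1, $X$ and $S$ are extreme points of the perturbed sets of feasible matrices. Their ranges lie in those of $X_0$ and $S_0$, which are orthogonal. Hence $X\bullet S=0$, and both are optimal by weak duality. ∎

## 8. Conclusion

We have given global bounds for objective-free iterations which reduce the rank of a feasible solution of a semidefinite program. An extreme point of a $\theta$-perturbed problem is reached in $O(\log^3N\log(N/\theta))$ rounds. Quadratic convergence to an exactly feasible solution, with about three times the Barvinok–Pataki rank, begins after $O(\log^4N)$ rounds. Both bounds hold with high probability from every feasible initial point and, as in the local theory of [17], without any nondegeneracy assumption.

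We have not obtained the two conclusions at once. It remains open whether an extreme point of the unperturbed problem can be approached with a doubly logarithmic dependence on the accuracy after polylogarithmically many rounds. Remark 6.3 shows that such a method would sometimes have to converge to a point where the Jacobian matrix of the factored equations is rank deficient.

## Reference

[1] A. I. Barvinok: Problems of Distance Geometry and Convex Properties of Quadratic Maps. *Discrete & Computational Geometry*, Vol. 13 (1995), pp. 189-202.

[2] N. Boumal, V. Voroninski and A. S. Bandeira: Deterministic Guarantees for Burer-Monteiro Factorizations of Smooth Semidefinite Programs. *Communications on Pure and Applied Mathematics*, Vol. 73 (2020), pp. 581-608.

[3] S. Burer and R. D. C. Monteiro: A Nonlinear Programming Algorithm for Solving Semidefinite Programs via Low-Rank Factorization. *Mathematical Programming*, Vol. 95 (2003), pp. 329-357.

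[4] D. Cifuentes and A. Moitra: Polynomial Time Guarantees for the Burer-Monteiro Method. *Advances in Neural Information Processing Systems*, Vol. 35 (2022).

[5] M. B. Cohen, B. Cousins, Y. T. Lee and X. Yang: A Near-Optimal Algorithm for Approximating the John Ellipsoid. *Proceedings of the 32nd Conference on Learning Theory* (2019), pp. 849-873.

[6] H. Flanders: On Spaces of Linear Transformations with Bounded Rank. *Journal of the London Mathematical Society*, Vol. 37 (1962), pp. 10-16.

[7] R. Kannan and H. Narayanan: Random Walks on Polytopes and an Affine Interior Point Method for Linear Programming. *Mathematics of Operations Research*, Vol. 37 (2012), pp. 1-20.

[8] J. Kiefer and J. Wolfowitz: The Equivalence of Two Extremum Problems. *Canadian Journal of Mathematics*, Vol. 12 (1960), pp. 363-366.

[9] Y. T. Lee and A. Sidford: Path Finding I: Solving Linear Programs with $\tilde O(\sqrt{\mathrm{rank}})$ Linear System Solves. arXiv:1312.6677 (2013).

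[10] A. Lemon, A. M.-C. So and Y. Ye: Low-Rank Semidefinite Programming: Theory and Applications. *Foundations and Trends in Optimization*, Vol. 2 (2016), pp. 1-156.

[11] S. Lovett and R. Meka: Constructive Discrepancy Minimization by Walking on the Edges. *SIAM Journal on Computing*, Vol. 44 (2015), pp. 1573-1582.

[12] N. Megiddo: On Finding Primal- and Dual-Optimal Bases. *ORSA Journal on Computing*, Vol. 3 (1991), pp. 63-65.

[13] Yu. Nesterov and A. Nemirovskii: *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia, 1994.

[14] G. Pataki: On the Rank of Extreme Matrices in Semidefinite Programs and the Multiplicity of Optimal Eigenvalues. *Mathematics of Operations Research*, Vol. 23 (1998), pp. 339-358.

[15] A. M.-C. So, Y. Ye and J. Zhang: A Unified Theorem on SDP Rank Reduction. *Mathematics of Operations Research*, Vol. 33 (2008), pp. 910-920.

[16] J. A. Tropp: User-Friendly Tail Bounds for Sums of Random Matrices. *Foundations of Computational Mathematics*, Vol. 12 (2012), pp. 389-434.

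[17] T. Tsuchiya and K. Tanabe: Local Convergence Properties of New Methods in Linear Programming. *Journal of the Operations Research Society of Japan*, Vol. 33, No. 1 (1990).

## Appendix

We prove the estimate used in Lemma 6.1. Note that the bound does not depend on $\mu$, although $T$ can be of order $1/\mu$.

**Lemma A.1.** For every $\mu>0$, the matrices defined by (6.2) and (6.3) satisfy
$$\mathbb E\operatorname{tr}\bigl(T(sI-\Gamma)\bigr)\le m.$$

**Proof:** Let $f(Y)=\log\det Q$. We denote by $\partial_{ab}$ and $\bar\partial_{ab}$ the Wirtinger derivatives with respect to $Y_{ab}$ and $\overline{Y_{ab}}$, and by $y_b$ the $b$-th column of $Y$. Since $Q\succeq\mu I$, the derivatives of $f$ grow at most polynomially. The density of $Y$ is proportional to $\exp(-\|Y\|_F^2)$, so integration by parts gives
$$\mathbb E\sum_{a,b}\bar\partial_{ab}\partial_{ab}f=\mathbb E\sum_{a,b}Y_{ab}\,\partial_{ab}f.\tag{A.1}$$

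From (6.2) we have
$$\partial_{ab}Q_{jk}=y_b^*A_jA_ke_a,\qquad\bar\partial_{ab}Q=(\partial_{ab}Q)^*,\qquad\bar\partial_{ab}\partial_{ab}Q_{jk}=e_a^tA_jA_ke_a.$$
The sum on the right-hand side of (A.1) is therefore $\operatorname{tr}(Q^{-1}(Q-\mu I))$, which is at most $m$.

For the left-hand side, we compute
$$\begin{aligned}\bar\partial_{ab}\partial_{ab}f&=\operatorname{tr}(Q^{-1}\bar\partial_{ab}\partial_{ab}Q)-\|Q^{-1/2}(\partial_{ab}Q)Q^{-1/2}\|_F^2\\&=\sum_k\|B_ke_a\|^2-\sum_{j,k}|y_b^*B_j^*B_ke_a|^2.\end{aligned}$$
Summing over $a$ and $b$, we obtain
$$s\operatorname{tr}T-\sum_{j,k}\|Y^*B_j^*B_k\|_F^2=s\operatorname{tr}T-\operatorname{tr}(T\Gamma).$$
Substitution into (A.1) proves the lemma. ∎
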